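# A Sharp Mixing Threshold for Learning Risk-Aware Quantile Treatment Regimes from Long Sequentially Randomized Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-constrained quantile learning of dynamic treatment regimes relies on weights whose variance grows exponentially with the number of stages $T$. Mixing removes this cost for mean outcomes under memoryless rules. A quantile, however, depends on the whole trajectory, and so may the regime that optimizes it. We determine how much mixing is then needed. Suppose that the propensities are known and at least $1/\kappa$, and that the data are driven by a latent state whose one-step Dobrushin coefficient is at most $\delta$ under each treatment. If $\delta<1/2$, a signed combination of spliced patient histories yields a regime that, with high probability, meets the risk constraints and competes with all regimes in a given class that meet them with a small slack. For classes such as linear rules in the full history, the error from $n$ patients is $n^{-\gamma}$ up to logarithms and a polynomial in $T$, where $\gamma=\log(1/2\delta)/\log(\kappa/4\delta^2)$. This exponent is minimax optimal. If $\delta\ge1/2$, the worst case requires exponentially many patients, even with two candidate regimes and a fully observed state. We also show that this barrier disappears when the state has unobserved resets of any fixed positive probability. For finite records, the sample size is then polynomial in the horizon, the inverse accuracy, the logarithm of the class size and the number of bits per record. The results concern sample size and not computing time.

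## 1. Introduction

### 1.1. Motivation

Care for depression or sepsis involves many decisions. Three days of intensive care, reviewed every four hours, contain eighteen of them. If four options are randomized equally each time, a patient follows a given regime throughout with probability $4^{-18}$, about one in seventy billion. An estimator that uses only such patients has no data.

Lei and Qu (2026) proposed to maximize a quantile of cumulative utility subject to bounds on expected side-effect burdens. Their estimator weights complete trajectories and their theory covers two stages. They leave general horizons open. Repeating their argument over $T$ stages gives constants exponential in $T$, so the real question is whether any method avoids this growth.

A natural hope is that unrecorded aspects of a patient's condition are gradually forgotten. For a mean outcome under a memoryless rule this is enough, because each stage can be weighted by the last few treatments alone. The quantile criterion defeats this device in two ways. A quantile of a sum is not a sum of stagewise terms. Also, the optimal regime must remember how far the patient is from the target, as the three-stage oracle of Lei and Qu does. The treated process can therefore have long memory even when the patient's own dynamics do not.

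### 1.2. Literature Review

Quantile-optimal regimes were studied by Linn, Laber and Stefanski (2017), Wang et al. (2018) and Xia, Zhang and Kong (2025). Liu et al. (2024) constrained cumulative risk under a mean objective. These works treat the number of stages as fixed.

The horizon is central in off-policy evaluation. An observed Markov state with good coverage removes the exponential variance (Kallus and Uehara, 2020). Closest to our work, Hu and Wager (2023) allow a latent state that contracts in total variation. They find the minimax rate for the long-run mean under a memoryless policy, and it is polynomial for every contraction coefficient below one. They suggest policy learning as a next step.

Results for policies with memory use further structure. Uehara et al. (2023) require realizable function classes, and their bounds deteriorate with the policy's memory. Zhang and Jiang (2025) allow arbitrary memory, given a realizable model class and observations that reveal the state. Zhu and Lu (2026) cover the belief space and restrict the policy. Finite-window methods (Kara and Yüksel, 2022; Jordan and Kamgarpour, 2026) treat each window of records as a state, and the number of such states is exponential in the number of covariates. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds that exploit history-dependent treatment assignment.

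To our knowledge, this literature does not decide whether mixing alone suffices for general history-dependent regimes and trajectory-level criteria.

### 1.3. Contribution

We decide this question for known propensities that are bounded below. Let $\delta$ be the one-step contraction coefficient of the latent state.

First, for $\delta<1/2$ we construct a splicing estimator whose sample size is polynomial in $T$ and in the complexity of the regime class. It fits no outcome or transition model, and the state and record spaces are arbitrary.

Second, we show that both its exponent and the threshold $1/2$ are sharp. The exponent is that of Hu and Wager with $\delta$ replaced by $2\delta$. At $\delta=1/2$ the exponential cost returns.

Third, we show that the form of the forgetting matters as well as its speed. Suppose that it takes the form of hidden random resets and that records have finitely many bits. Then a polynomial sample size suffices for every fixed reset probability, however small.

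Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1. Notation and Setup

At stage $t=1,\dots,T$ a patient receives $A_t\in\{1,\dots,K\}$, where $K\ge2$. A record $O_t\in\mathcal O_t$ is then observed, containing efficacy, side effects and the next covariates. Baseline covariates are included by adding a first stage whose treatment has no effect. Write $H_t=(A_1,O_1,\dots,A_t,O_t)$, with $H_0$ empty. A regime $d=(d_1,\dots,d_T)$ assigns the treatment $d_t(H_{t-1})$.

We observe $n$ independent patients. All spaces are standard Borel, and suprema are assumed measurable. We write $\mathrm{TV}$ for total variation distance, which is at most one, and $C$ for universal constants.

**Assumption 1 (Latent state and sequential randomization).** There are states $L_t$, with $L_0$ constant, such that $O_t$ is a function of $L_t$. Given the past and $A_t$, the state $L_t$ has law $P_t(\cdot\mid L_{t-1},A_t)$. Given the past, including the states, $A_t$ has a known law $\pi_t(\cdot\mid H_{t-1})$. The counterfactual trajectory under $d$ is generated by replacing $\pi_t$ with $d_t$.

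The states and kernels are unknown. Their existence is no restriction, since $L_t=H_t$ is allowed.

Some features, such as a baseline subgroup or a disease grade, are never forgotten. To allow for them, let the *stratum* $G_t$ be a known function of $O_t$ with finitely many values, with $G_0$ constant.

**Assumption 2 (Positivity).** All propensities are at least $1/\kappa$. Every value of every $G_t$ has probability at least $p_0>0$ in the study.

Thus $\kappa\ge K$. A single stratum, with $p_0=1$, is always allowed. We consider two kinds of forgetting.

**Condition C($\delta$) (Contraction).** For all $t,a$ and all states $l,l'$ in the same stratum,
$$\mathrm{TV}\{P_t(\cdot\mid l,a),P_t(\cdot\mid l',a)\}\le\delta .$$

**Condition R($\alpha$) (Resets).** There are probability laws $\nu_t(\cdot\mid c,a)$ such that $P_t(\cdot\mid l,a)\ge\alpha\,\nu_t(\cdot\mid c,a)$ for all $t,a$ and all states $l$ in stratum $c$.

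With one stratum these are the conditions of Dobrushin and Doeblin. Condition R($\alpha$) implies C($1-\alpha$). Neither limits the immediate effect of a treatment or the memory of a regime.

### 2.2. Risk-Aware Quantile Target

The utility $U$ is any known real function of $H_T$. The risk burdens $r_1,\dots,r_M$ are known functions of $H_T$ with values in $[0,1]$. Following Lei and Qu (2026), put
$$S(q,d)=\mathbb P\{U(d)>q\},\qquad \mathcal B_m(d)=\mathbb E\,r_m(d),\qquad Q_\tau(d)=\sup\{q:S(q,d)\ge1-\tau\}.$$
This covers their efficacy-only, constrained, utility-based and hybrid targets.

Fix a regime class $\mathcal D$. A regime $\hat d$ is **$\varepsilon$-optimal** at $(\tau,b)$ if $\mathcal B_m(\hat d)\le b_m$ for all $m$ and
$$Q_\tau(\hat d)\ \ge\ \sup\{Q_{\tau-\varepsilon}(d): d\in\mathcal D,\ \mathcal B_m(d)\le b_m-\varepsilon\text{ for all }m\}.\tag{1}$$
We call $(\tau,b)$ *admissible* if $\varepsilon<\tau<1$ and the set in (1) is nonempty. The definition allows no constraint violation and applies to discrete outcomes. If the optimal quantile is Lipschitz in $(\tau,b)$, it gives a quantile regret of order $\varepsilon$.

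Given estimates $\hat S$ and $\hat{\mathcal B}_m$, we choose $\hat d\in\mathcal D$ to maximize
$$\hat q(d)=\sup\{q:\hat S(q,d)\ge1-\tau+\varepsilon/2\}\quad\text{subject to}\quad\hat{\mathcal B}_m(d)\le b_m-\varepsilon/2\ \text{ for all }m.\tag{2}$$
Our estimates take finitely many forms as $d$ varies, so the maximum exists whenever (2) is feasible.

### 2.3. Estimation and Algorithm

Let $\mathcal G$ be the set of pairs $(d,g)$ with $d\in\mathcal D$ and $g$ equal to some $r_m$ or some $I(U>q)$. We need to estimate $\theta(d,g)=\mathbb E\,g(d)$ uniformly over $\mathcal G$.

Fix $d$, stages $s<t$, and a history $h$ of length $s$. Splicing patient $i$ onto $h$ gives the histories
$$h^i_u=(h,A_{s+1,i},O_{s+1,i},\dots,A_{ui},O_{ui}),\qquad u\ge s.$$
For a function $V$ of histories of length $t$, define
$$(\hat W_{s,t}V)(h)=\operatorname*{average}_{i\in\text{fold }s:\ G_{si}=G_s(h)}\ V(h^i_t)\prod_{u=s+1}^t\frac{I\{A_{ui}=d_u(h^i_{u-1})\}}{\pi_u(A_{ui}\mid H_{u-1,i})},\tag{3}$$
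where an empty average is zero. The regime is evaluated at the spliced history, and the propensity at the patient's own history.

A splice breaks the dependence carried by the latent state. We correct for this with the signed operators
$$\hat\Gamma_{s,t}=\hat W_{s,t}-\sum_{s<u<t}\hat\Gamma_{s,u}\hat W_{u,t}.\tag{4}$$
For example, $\hat\Gamma_{s,s+2}$ compares intact two-stage segments with segments that were cut and rejoined.

Joining observed transitions into artificial trajectories goes back at least to Fonteneau et al. (2010). Formula (4) is the recursion for Boolean cumulants (Speicher and Woroudi, 1997), known as centered moments in the limit theory of Markov chains (Saulis and Statulevičius, 1991). Here it is applied to weighting operators.

**Algorithm 1 (Signed splicing).** The inputs are a window length $k$, a number of batches $J$ and an accuracy $\varepsilon$.

- **Step 1.** Split the patients into $J$ batches. Split each batch into folds $0,\dots,T-1$ of size $n_0=\lfloor n/(JT)\rfloor$.
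- **Step 2.** In each batch, form (3) and (4) for $t-s\le k$.
- **Step 3.** Put $\hat V_T=g$ and $\hat V_s=\sum_{t=s+1}^{\min(s+k,T)}\hat\Gamma_{s,t}\hat V_t$ for $s=T-1,\dots,0$.
- **Step 4.** Estimate $\theta(d,g)$ by a median of $\hat V_0$ over the batches, and select $\hat d$ by (2).

The algorithm evaluates $d$ at histories that no patient had. It is therefore not subject to the lower bound of Zhang and Jiang (2025), which concerns methods that query the regime only at observed histories.

## 3. Theory

***From Evaluation to Learning.*** Uniform evaluation suffices for the constrained quantile problem.

**Lemma 1.** If all estimates of $\theta(d,g)$, $(d,g)\in\mathcal G$, have error at most $\varepsilon/2$, then the solution of (2) is $\varepsilon$-optimal at every admissible $(\tau,b)$.

***Polynomial Learning below One Half.*** Suppose that $\mathcal D$ has at most $e^{v_n}$ distinct restrictions to the histories built from any $n$ given records per stage. For a finite class, $v_n=\log|\mathcal D|$ works. For linear angle-based rules in any $p$ features of the full history, with ties broken by index, one can take $v_n=CT^2Kp\log(nK)$. This holds because there are at most $(nK)^T$ histories per stage, and $N$ linear forms in $D$ variables have at most $(2N+1)^D$ sign patterns. Define
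$$\ell_n=v_n+T\log(nK)+\log\frac{M+2}{\beta},\qquad \gamma(x)=\frac{\log(1/x)}{\log(\kappa/x^2)}.$$

**Theorem 1.** Suppose that Assumptions 1–2 and C($\delta$) hold with $0<\delta<1/2$. Let $\beta\in(0,1)$, and suppose that
$$\varepsilon_n=\frac{C\,T\sqrt\kappa}{(1-2\delta)^2}\left(\frac{T\ell_n}{np_0}\right)^{\gamma(2\delta)}<1,$$
where $C$ is a large enough universal constant. Run Algorithm 1 with $\varepsilon=\varepsilon_n$, $J=\lceil3072\,\ell_n\rceil$ and $k=\lceil\log(n_0p_0)/\log(\kappa/4\delta^2)\rceil$. With probability at least $1-\beta$, all estimates over $\mathcal G$ have error at most $\varepsilon_n/2$. On this event $\hat d$ is $\varepsilon_n$-optimal at every admissible $(\tau,b)$.

***Sharpness of the Exponent and the Threshold.*** In the lower bounds a learner may be randomized and may return any regime, inside or outside $\mathcal D$. There are no risk constraints.

**Theorem 2.** Let $\kappa\ge K\ge2$ and $\lambda\in(0,1]$. Let $k$ be odd with $3\le k\le T$, and suppose that $n\le\kappa^{k-1}\lambda^{-2k}/8$. There is a problem of each of the following kinds.

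1. $\mathcal D$ consists of two fixed treatment sequences, $U=\sum_tY_t$ with $Y_t$ a binary function of $(O_{t-1},O_t)$, and $\varepsilon=\lambda^k/(12\sqrt k)$.
2. $\mathcal D$ consists of two history-dependent regimes, $U$ is a single binary outcome, and $\varepsilon=\lambda^k/8$.

In each problem, every learner fails to be $\varepsilon$-optimal at $\tau=1/2-\varepsilon$ with probability at least $1/4$ in some model satisfying Assumptions 1–2, C($\lambda/2$) and R($1-\lambda$). These models have one stratum, a fully observed state, independently randomized treatments and records of $O\{\log n+k\log(2/\lambda)\}$ bits.

To combine the two theorems, fix $K,\kappa,\delta$ and use one stratum and no risk constraints. Call $\varepsilon$ *unattainable* if, for some record spaces, utility, class of two regimes and level $\tau\in(\varepsilon,1)$, every learner fails with probability at least $1/4$ in some model satisfying Assumptions 1–2 and C($\delta$). Let $\varepsilon^*(n,T)$ be the supremum of the unattainable values.

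**Corollary 1.** Let $n\ge2$. There are positive constants $c_1,\dots,c_4$, depending only on $\delta$ and $\kappa$, such that the following hold.

1. If $0<\delta<1/2$ and $T\ge c_1\log n$, then
$$c_2\,n^{-\gamma(2\delta)}\ \le\ \varepsilon^*(n,T)\ \le\ c_3\,T^2\Big(\frac{\log n}{n}\Big)^{\gamma(2\delta)}.$$
2. If $\delta\ge1/2$ and $n\le\kappa^{T-2}/8$, then $\varepsilon^*(n,T)\ge1/8$. Even for two fixed treatment sequences, the accuracy $c_4/\sqrt{\log n}$ is unattainable.

Means under fixed treatment sequences behave differently. With one stratum, weighting $Y_t$ by the last $k$ treatments has bias at most $\delta^{k-1}$ and variance at most $\kappa^k/n$. This is the argument of Hu and Wager (2023), and it gives the rate $n^{-\gamma(\delta)}$ for every $\delta<1$. So in the first problem of Theorem 2 with $\lambda=1$, every stagewise mean can be estimated at a polynomial rate, while the quantile-optimal sequence cannot be learned at any such rate.

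***Polynomial Learning under Hidden Resets.*** For $\alpha\le1/2$, Condition R($\alpha$) gives a contraction coefficient outside the range of Theorem 1. If the resets were observed, one could splice at them. The next result needs no knowledge of when they occur.

**Theorem 3.** Suppose that Assumptions 1–2 and R($\alpha$) hold with known $\alpha\in(0,1)$, and that $|\mathcal O_t|\le e^\Lambda$ for all $t$, where $\Lambda\ge1$. Put $\vartheta=\log\kappa/\log\{1/(1-\alpha)\}$. Let $\varepsilon,\beta\in(0,1)$ and
$$n\ \ge\ \frac{C\kappa^6T^4\Lambda^2}{p_0^3}\Big(\frac{80\,T}{\alpha^2\varepsilon}\Big)^{6+6\vartheta}\Big\{\log\frac{(M+2)|\mathcal D|}{\beta}+T(\Lambda+\log K)\Big\}.$$
Then there is an estimator whose errors over $\mathcal G$ are all at most $\varepsilon/2$ with probability at least $1-\beta$. On this event the solution of (2) is $\varepsilon$-optimal at every admissible $(\tau,b)$.

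The bound depends on the number of bits in a record, and not on the number of possible records or latent states. For linear rules, $\log|\mathcal D|\le CT^2Kp(\Lambda+\log K)$. Theorem 2 with $\lambda=1-\alpha$ shows that the exponent of $1/\varepsilon$ must be at least $2+\vartheta$. The exponent above is therefore optimal within a factor of six.

## 4. Discussion

In the worst case, one-step contraction makes long-horizon quantile learning feasible exactly when its coefficient is below one half. The factor two has a simple source. Repairing a splice requires adding mass up to $\delta$ and removing mass up to $\delta$. A regime or utility that sees both sides of the splice can make the two parts reinforce each other. Resets prevent this effect from persisting, because all states in a stratum share one common component.

Several questions remain. We assume known propensities, so observational data need further work. Features that are never forgotten must be captured by finitely many strata. The powers of $T$ have not been optimized, and we do not study the cost of solving (2). The estimator in Theorem 3 searches an exponentially large set. We do not know its exact minimax exponent, or whether the dependence on $\Lambda$ can be removed.

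## 5. Significance Statement

In a long trial, almost no participant follows any given treatment strategy from start to finish. We show when short pieces of different participants' records can be combined to find a strategy that protects poor responders and respects limits on side effects. This is possible when hidden influences on the patient fade quickly enough or are occasionally reset. Past a precise boundary, fading alone is not enough to avoid exponentially large trials.

## Supplementary Material

### S.1. Proof of Lemma 1

Let $d$ belong to the set in (1). It is feasible in (2). Moreover, $S(q,d)\ge1-\tau+\varepsilon$ implies $\hat S(q,d)\ge1-\tau+\varepsilon/2$, so $\hat q(\hat d)\ge\hat q(d)\ge Q_{\tau-\varepsilon}(d)$.

The constraints in (2) give $\mathcal B_m(\hat d)\le b_m$. Finally, $\hat S(q,\hat d)\ge1-\tau+\varepsilon/2$ implies $S(q,\hat d)\ge1-\tau$, so $Q_\tau(\hat d)\ge\hat q(\hat d)$. ∎

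### S.2. Proof of Theorem 1

Put $\rho=2\delta$ and $\xi=\{\kappa^k/(n_0p_0)\}^{1/2}$. In Steps 1–4 we fix one batch and one pair $(d,g)$. We show that
$$\big[\mathbb E\{\hat V_0-\theta(d,g)\}^2\big]^{1/2}\le e_0:=\frac{80\,T(\xi+\rho^k)}{(1-\rho)^2}\qquad\text{whenever }e_0\le1.\tag{5}$$

*Step 1: The population expansion.* Let $\mu_s(\cdot\mid c)$ be the law of $L_s$ given $G_s=c$ in the study. Define $(W_{s,t}V)(h)$ by the following experiment. Draw $L_s$ from $\mu_s\{\cdot\mid G_s(h)\}$, extend $h$ to length $t$ using the kernels $P_u$ and the regime $d$, and take the expectation of $V$. Then $\theta(d,g)=W_{0,T}g$.

For a state $l$ in stratum $c$, put
$$\bar P_u(\cdot\mid l,a)=\int P_u(\cdot\mid l',a)\,\mu_{u-1}(dl'\mid c),\qquad \Delta_u=P_u-\bar P_u .$$
By C($\delta$), each signed measure $\Delta_u(\cdot\mid l,a)$ has absolute mass at most $\rho$.

The operator $W_{s,t}$ integrates along $\bar P_{s+1}P_{s+2}\cdots P_t$, with treatments chosen by $d$. Let $\Gamma_{s,t}$ integrate in the same way along $\bar P_{s+1}\Delta_{s+2}\cdots\Delta_t$. It is a signed kernel of absolute mass at most $\rho^{t-s-1}$.

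Substitute $P_u=\bar P_u+\Delta_u$ in $W_{s,t}$, and group the terms by the first factor $\bar P_{u+1}$ with $u>s$, if there is one. That factor depends on $L_u$ only through its stratum, which is part of the history. Hence
$$W_{s,t}=\sum_{s<u\le t}\Gamma_{s,u}W_{u,t},\qquad W_{t,t}=I .$$

Regard $W$ and $\Gamma$ as upper triangular arrays of operators, with $\Gamma_{t,t}=0$. The last identity says that $W^{-1}=I-\Gamma$. Likewise (4), extended to all $s<t$, says that $\hat W^{-1}=I-\hat\Gamma$. Let $\tilde\Gamma$ keep the entries of $\hat\Gamma$ with $t-s\le k$, and put $\tilde W=(I-\tilde\Gamma)^{-1}$. Then $\hat V_0=\tilde W_{0,T}g$.

*Step 2: A norm for random operators.* In each of these arrays, entry $(s,t)$ depends only on folds $s,\dots,t-1$. For a bounded random function $V$, put $\|V\|=\sup_h\{\mathbb EV(h)^2\}^{1/2}$. For an entry $D_{s,t}$, let $\|D_{s,t}\|$ be the least constant such that $\|D_{s,t}V\|\le\|D_{s,t}\|\,\|V\|$ for all $V$ that depend only on folds $t,\dots,T-1$.

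If $V$ depends only on folds from $t$ onward, then $D'_{u,t}V$ depends only on folds from $u$ onward. Therefore $\|D_{s,u}D'_{u,t}\|\le\|D_{s,u}\|\,\|D'_{u,t}\|$. Minkowski's inequality gives $\|W_{s,t}\|\le1$ and $\|\Gamma_{s,t}\|\le\rho^{t-s-1}$.

Now put $E=\hat W-W$. Fix $h$, and let $N$ be the number of patients averaged in (3). Given a patient's past through stage $s$, the weight in (3) replaces that patient's propensities by the regime. So the weight has mean one and is at most $\kappa^{t-s}$. Given $V$ and the strata in fold $s$, the summands are independent with mean $(W_{s,t}V)(h)$.

Since $V$ is independent of fold $s$, the mean square of $(E_{s,t}V)(h)$ given $N$ is at most $\kappa^{t-s}\|V\|^2/N$ for $N\ge1$. For $N=0$ it is at most $\|V\|^2$. Both bounds are at most $2\kappa^{t-s}\|V\|^2/(N+1)$. The binomial variable $N$ satisfies $\mathbb E(N+1)^{-1}\le1/(n_0p_0)$, so
$$\|E_{s,t}\|^2\le\frac{2\kappa^{t-s}}{n_0p_0}.\tag{6}$$
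In particular, all the norms used below are finite.

*Step 3: Estimation of the corrections.* For an upper triangular array put $[D]=\max_s\sum_{s\le t\le s+k}\|D_{s,t}\|$. This seminorm is submultiplicative. With $a=2/(1-\rho)$ we have $[I-\Gamma]\le a$. From (6) and $\kappa\ge2$ we have $[E]\le5\xi$. The identity
$$\hat\Gamma-\Gamma=W^{-1}-\hat W^{-1}=(I-\Gamma)\,E\,(I-\hat\Gamma)$$
shows that $x=[\hat\Gamma-\Gamma]$ satisfies $x\le5a\xi(a+x)$. If $e_0\le1$, then $5a\xi\le1/2$, and so $x\le10a^2\xi$.

*Step 4: Propagation over the horizon.* Adding the omitted entries gives
$$\sum_{s<t}\|\tilde\Gamma_{s,t}-\Gamma_{s,t}\|\le T\Big(10a^2\xi+\frac{\rho^k}{1-\rho}\Big)\le\frac{e_0}2 .$$
Let $y=\max_{s\le t}\|\tilde W_{s,t}-W_{s,t}\|$. Since $\tilde W-W=W(\tilde\Gamma-\Gamma)\tilde W$, we get $y\le(e_0/2)(1+y)$. Thus $y\le e_0$, which proves (5).

*Step 5: Choice of the window.* Because $\gamma(\rho)\le1/2$, the hypothesis $\varepsilon_n<1$ gives $np_0/(T\ell_n)>C^2$. For large $C$ it follows that $n_0p_0\ge2$ and $n_0\ge n/(2JT)$. The chosen $k$ satisfies $\rho^k\le(n_0p_0)^{-\gamma(\rho)}$ and $\xi\le\sqrt\kappa\,(n_0p_0)^{-\gamma(\rho)}$. Hence $3e_0\le\varepsilon_n/2$ for large $C$, and (5) applies.

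*Step 6: Uniformity.* We use the standard median-of-means argument; see Lugosi and Mendelson (2019). View the batches as $J$ independent observations. Consider the events $\{\hat V_0>z\}$ and $\{\hat V_0<z\}$, indexed by $(d,g)\in\mathcal G$ and $z\in\mathbb R$.

The estimates depend on $(d,g)$ only through its values at histories built from sampled records. So the shatter coefficient of these events on $J$ batches is at most
$$\mathsf s=2(n+1)\,e^{v_n}\{M+1+(nK)^T\},\qquad\text{and}\qquad\log(8\mathsf s/\beta)\le6\ell_n .$$
By the Vapnik–Chervonenkis inequality, some event's frequency differs from its probability by more than $1/4$ with probability at most $8\mathsf s\,e^{-J/512}\le\beta$ (Devroye, Györfi and Lugosi, 1996, Theorem 12.5).

By (5), each of the events $\{\hat V_0>\theta+3e_0\}$ and $\{\hat V_0<\theta-3e_0\}$ has probability at most $1/9$. Outside the exceptional event, each therefore occurs in fewer than half of the batches. All medians are then within $3e_0\le\varepsilon_n/2$ of their targets, and Lemma 1 applies. ∎

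### S.3. Proofs of Theorem 2 and Corollary 1

The construction hides a running parity, in the spirit of the non-forgetting filter of Kaijser (1975). It also uses records that never repeat, as in lower bounds for rich observations (Krishnamurthy, Agarwal and Langford, 2016). An inner product between consecutive records is what brings the contraction coefficient down to one half.

*Step 1: The models.* Arithmetic on bits is modulo two, except in the sums $U$ and $U'$. Let $r=\lceil\log_2(2kn^2/\varepsilon)\rceil$. In the study, treatment 1 has probability $1/\kappa$ and the other treatments share the remainder equally.

For $1\le t<k$, the state is $L_t=O_t=(x_t,e_t)$, with a *tag* $x_t\in\mathbb F_2^{r+2t}$ and a bit $e_t$. Put $O_0=0\in\mathbb F_2^{r+1}$. A model is indexed by a bit $\omega$ and a *key* $f=(f_1,\dots,f_{k-1})$, where $f_t$ maps tags to bits. Define
$$\sigma_0=0,\qquad\sigma_t=e_t+f_t(x_t),\qquad Y_t=\langle(O_{t-1},1),x_t\rangle .$$
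For $t<k$, the tag $x_t$ is drawn uniformly and
$$e_t=f_t(x_t)+\sigma_{t-1}+Y_t+N_t ,$$
where $N_t$ is a fresh bit with $\mathbb E\{(-1)^{N_t}\mid A_t\}=\lambda I(A_t=1)$. At stage $k$ the state is the single bit
$$Y_k=\sigma_{k-1}+\omega+I(A_k\ne1)+N_k,\qquad\mathbb E(-1)^{N_k}=\lambda/2 .$$
Later states are constant and later outcomes are zero. Since $\sigma_t=\sigma_{t-1}+Y_t+N_t$,
$$Y_k=\omega+I(A_k\ne1)+\sum_{t<k}Y_t+\sum_{t\le k}N_t .\tag{7}$$

*Step 2: The mixing conditions.* Each kernel dominates $1-\lambda$ times the uniform law, so R($1-\lambda$) holds.

Let $t<k$ and $a=1$, and take two different previous states $z,z'$. The linear form $x\mapsto\langle(z+z',0),x\rangle$ is nonzero. So the two conditional laws of $e_t$ agree for exactly half of the tags, and are at distance $\lambda$ for the other half. The two transition laws are thus at distance $\lambda/2$. For $a\neq1$ they coincide. At stage $k$ the distance is at most $\lambda/2$. Hence C($\lambda/2$) holds.

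*Step 3: The two problems.* For each problem we give an integer $j$ such that, for every key,
$$\max_{d\in\mathcal D}S_{\omega,f}(j,d)\ge\tfrac12+2\varepsilon,\qquad S_{0,f}(j,d)+S_{1,f}(j,d)=1\ \text{ for every regime }d.\tag{8}$$

For the first problem, let $\mathcal D$ give treatment 1 before stage $k$ and treatment 1 or 2 at stage $k$. Put $j=(k-1)/2$ and $U'=\sum_{t<k}Y_t$. Because $(O_{t-1},1)\ne0$, under every regime each $Y_t$ with $t<k$ is a fair bit given the past. Thus $U'$ is binomial with parameters $(2j,1/2)$, and
$$S(j,d)=\tfrac12+\mathbb P(U'=j)\big\{\mathbb P(Y_k=1\mid U'=j)-\tfrac12\big\}.$$
Changing $\omega$ flips $Y_k$ and nothing before it, which gives the identity in (8).

For $d\in\mathcal D$, the noises are independent of $Y_1,\dots,Y_{k-1}$. By (7), the term in braces then equals $\lambda^k/4$ for one of the two sequences. Since $\mathbb P(U'=j)\ge(2k)^{-1/2}$, the inequality in (8) follows.

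For the second problem, take $U=Y_k$ and $j=0$. For $i\in\{0,1\}$, regime $i$ gives treatment 1 before stage $k$. It then chooses $A_k\in\{1,2\}$ so that $I(A_k\ne1)=i+\sum_{t<k}Y_t$. Again (8) follows from (7).

In both problems $U$ is an integer. By (8), the right side of (1) is at least $j+1$ at $\tau=1/2-\varepsilon$. So $\varepsilon$-optimality requires
$$S_{\omega,f}(j,\hat d)\ge\tfrac12+\varepsilon.\tag{9}$$

*Step 4: The data say little about $\omega$.* Draw $\omega$ and $f$ uniformly. Compare the study with one in which each patient has an independent key. The two can be coupled to agree unless two patients share a tag at some stage. That event has probability at most $kn^22^{-r-1}\le\varepsilon/4$.

With independent keys, the records before stage $k$ are uniform and independent of the treatments and noises. By (7), $Y_k$ is then a fair bit given these records and the treatments, unless $A_1=\dots=A_{k-1}=1$. In that case its success probability is $1/2\pm\lambda^k/4$, and changing $\omega$ changes the sign.

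The Kullback–Leibler divergence between $\omega=0$ and $\omega=1$ is therefore at most $\kappa^{1-k}\lambda^{2k}$ per patient, and at most $1/8$ in total. By Pinsker's inequality and the coupling, the two laws of the actual data are within $1/4+\varepsilon/2\le1/2$ in total variation. No test identifies $\omega$ with probability above $3/4$.

*Step 5: A successful learner gives a test.* Obtain $f'$ from $f$ by redrawing its values at the observed tags. The likelihood involves $f$ only at these tags. Hence $f'$ is uniform and independent of $\omega$, the data and $\hat d$.

A new patient meets an observed tag with probability at most $kn2^{-r}\le\varepsilon/2$. So (9) implies $S_{\omega,f'}(j,\hat d)>1/2$. By (8), at most one bit $i$ satisfies $S_{i,f'}(j,\hat d)>1/2$. Reporting that bit is a test based only on the data and independent randomness.

By Step 4, (9) holds with probability at most $3/4$ on average over the models, and therefore in at least one model. This proves Theorem 2. ∎

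*Proof of Corollary 1.* The upper bound is Theorem 1 with $\beta=1/5$, since $\ell_n\le CT\log(nK)$ and $\gamma\le1/2$.

For the lower bound in part 1, take $\lambda=2\delta$ and the least odd $k\ge3$ with $(\kappa/\lambda^2)^k\ge8\kappa n$. Then $k\le c_1\log n$ and $\lambda^k\ge\lambda^3(8\kappa n)^{-\gamma(\lambda)}$. Apply the second problem of Theorem 2.

For part 2, take $\lambda=1$ and the least odd $k\ge3$ with $\kappa^{k-1}\ge8n$. Then $k\le T$ and $k\le C\log n$. Apply both problems of Theorem 2. ∎

### S.4. Proof of Theorem 3

The proof has two ingredients. First, two reset models whose short windows are close in total variation have close trajectory laws. Learning the windows in total variation would need exponentially many patients in $\Lambda$. The second ingredient avoids this by comparing the estimate with a simple substitute for the true model.

Put
$$\lambda=1-\alpha,\qquad\eta=\frac{\alpha^2\varepsilon}{80T},\qquad k=1+\Big\lceil\frac{2\log(1/\eta)}{\log(1/\lambda)}\Big\rceil,\qquad\Lambda'=2K^k\Lambda .$$
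Then $\lambda^{(k-1)/2}\le\eta$.

*Step 1: Block models.* A *table* at stage $t$ assigns a record in $\mathcal O_{t+j-1}$ to each treatment sequence of length $j$, for $1\le j\le\min(k,T-t+1)$. There are at most $e^{\Lambda'}$ tables. Any latent chain started at stage $t$ is reproduced for $k$ stages, under every regime, by a random table. To see this, run the chain along every branch of the treatment tree.

A *block model* $F$ specifies two laws $F_{t,c}$ and $F^\circ_{t,c}$ on stage-$t$ tables, for each $t$ and each value $c$ of $G_{t-1}$. It has at most $2T/p_0$ such components, and it generates trajectories as follows.

- A reset occurs at stage 1, and independently with probability $\alpha$ at each later stage.
- At a reset at stage $t$, a table is drawn from $F_{t,G_{t-1}}$.
- Records are read from this table until the next reset. A fixed default record is used if the table runs out.

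The *window* of $F$ at $(t,c)$ is this process over stages $t,\dots,\min(t+k-1,T)$, started with $G_{t-1}=c$. If there is no reset at $t$, its first table is drawn from $F^\circ_{t,c}$.

A *test* $\phi$ consists of a pair $(t,c)$, a regime for that window and an event in the window. Let $F\phi$ be the probability of the event, and put $\mathrm{dist}(F,F')=\max_\phi|F\phi-F'\phi|$. For $\chi=(d,g)\in\mathcal G$, let $F\chi$ be the mean of $g$ under $F$ and $d$.

As in the splitting construction of Athreya and Ney (1978), write $P_t=\alpha\nu_t+\lambda P_t'$, taking $\nu_1=P_1$. Let $F^*_{t,c}$ reproduce the chain $\nu_tP'_{t+1}P'_{t+2}\cdots$. Let $F^{*\circ}_{t,c}$ reproduce the chain $\mu_{t-1}(\cdot\mid c)P'_tP'_{t+1}\cdots$, with $\mu_{t-1}$ as in Section S.2.

The windows of $F^*$ are then the true windows. So $F^*\phi$ has an unbiased weighted estimate as in (3), based on the patients with $G_{t-1}=c$. Its summands lie in $[0,\kappa^k]$ and have second moment at most $\kappa^k$. A table runs out with probability at most $T\lambda^k$, so
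$$|F^*\chi-\theta(\chi)|\le T\lambda^k\qquad\text{for all }\chi\in\mathcal G.\tag{10}$$

*Step 2: Close windows give close trajectories.*

**Lemma S.1.** If $\mathrm{dist}(F,F')\le\eta'$, then under every regime the trajectory laws of $F$ and $F'$ are within $T\alpha^{-2}(3\eta'+13\eta)$ in total variation.

*Proof.* A block model is a finite hidden chain. Its state is the current table together with the treatments given since that table was drawn. Its kernel has the form $\alpha\nu^F_u(\cdot\mid G_{u-1},A_u)+\lambda D_u$, where $\nu^F_u$ draws a new table and $D_u$ appends the treatment.

An *$F$-filter from stage $i$* is a sequence of predicted state laws $p_u$, $u\ge i$, with $p_i\ge\alpha\nu^F_i$. It is updated by conditioning on $O_u$ and applying the kernel. If $O_u$ has predicted probability zero, the conditional law is replaced by a fixed state with that record. Thus $p_u\ge\alpha\nu^F_u$ for all $u\ge i$.

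We claim that, under a window of $F$ starting at $i\ge2$, any two $F$-filters from stage $i$ satisfy
$$\mathbb E\,\mathrm{TV}(p_t,p'_t)\le3\alpha^{-1}\lambda^{(t-i)/2}.\tag{11}$$
The argument is the entropy contraction of Boyen and Koller (1998). Condition on the first reset being at $j\in[i,t]$ and on the history before $j$. The exact filter $p^*$ under this conditioning starts at $\nu_j^F$, so $\mathrm{KL}(p_j^*\|p_j)\le\log(1/\alpha)$.

By the chain rule, conditioning on a record does not increase the expected divergence. By convexity and data processing, applying the kernel multiplies it by at most $\lambda$. The same holds for $p'$. Pinsker's inequality now bounds the conditional mean of $\mathrm{TV}(p_t,p'_t)$ by
$$\{2\lambda^{t-j}\log(1/\alpha)\}^{1/2}\le\alpha^{-1}\lambda^{(t-j)/2}.$$
The first reset is at $j$ with probability $\alpha\lambda^{j-i}$, and there is none with probability $\lambda^{t-i+1}$. Summing and using $(1-\sqrt\lambda)^{-1}\le2/\alpha$ gives (11).

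Now fix a regime $d$. Let $q_t$ and $q'_t$ be the predicted laws of $O_t$ from the full-history filters of $F$ and $F'$. The first $k$ stages form a window. By successive coupling, the distance between the trajectory laws is at most
$$\eta'+\sum_{t>k}\mathbb E_F\,\mathrm{TV}(q_t,q'_t).$$

Fix $t>k$. Condition on the first reset in $[t-k+1,t]$ being at $i$, and on $H_{i-1}=h$. The law of stages $i,\dots,t$ is then at most $\alpha^{-1}$ times their law in the window of $F$ at $(i,G_{i-1}(h))$ under the regime $d(h,\cdot)$. With $h$ fixed, the full-history filters are filters from stage $i$.

Let $w_t$ and $w'_t$ be the predicted laws of $O_t$ in this window for $F$ and $F'$. They also come from filters from stage $i$. Under the window law of $F$,
$$\begin{aligned}
\mathbb E\,\mathrm{TV}(q_t,w_t)&\le3\alpha^{-1}\lambda^{(t-i)/2},\\
\mathbb E\,\mathrm{TV}(w_t,w'_t)&\le2\eta',\\
\mathbb E\,\mathrm{TV}(w'_t,q'_t)&\le3\alpha^{-1}\lambda^{(t-i)/2}+\eta'.
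\end{aligned}$$
The first line is (11). The second holds because the joint laws, and hence the laws of the conditioning variables, are within $\eta'$. The third is (11) for $F'$ followed by a change of window law. Writing $i=t-k+1+m$, we obtain
$$\mathbb E_F\,\mathrm{TV}(q_t,q'_t)\le\lambda^k+\sum_{m=0}^{k-1}\lambda^m\big\{3\eta'+6\alpha^{-1}\lambda^{(k-1-m)/2}\big\}\le\alpha^{-2}(3\eta'+13\eta).$$
Summing over $t$ proves the lemma. ∎

*Step 3: A short list of substitutes.* We use multiplicative weights, as in the boosting constructions of Trevisan, Tulsiani and Vadhan (2009) and Hardt and Rothblum (2010). Let $p$ and $p^*$ be laws on tables, and let $\psi$ take values in $[0,1]$ with $p^*\psi-p\psi>\zeta$. By Hoeffding's lemma, the update $p^+\propto p\,e^{\zeta\psi}$ satisfies
$$\mathrm{KL}(p^*\|p^+)\le\mathrm{KL}(p^*\|p)-\zeta^2/2.\tag{12}$$
The divergence from the uniform law is at most $\Lambda'$.

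A *window model* $R=(R_{t,c})$ is an arbitrary collection of laws on tables, one for each window. It defines $R\phi$ and $\mathrm{dist}(F,R)$. For each $F$, fix a test $\phi(F,R)$ that attains $\mathrm{dist}(F,R)$. Put $\ell=\log\{(M+2)|\mathcal D|\}+T(\Lambda+\log K)$. Counting distinct indicators $I(U>q)$ gives $\log|\mathcal G|\le\ell$.

**Lemma S.2.** For each $R$ there is a set $\mathcal F(R)$ of block models, not depending on $F^*$, with
$$\log|\mathcal F(R)|\le N_*:=\frac{CT^3\Lambda'\ell}{p_0\eta^2}.$$
Some $F\in\mathcal F(R)$ satisfies $|F\chi-F^*\chi|\le\eta$ for all $\chi\in\mathcal G\cup\{\phi(F,R)\}$.

*Proof.* Suppose that a block model $F$ violates this bound at some $\chi$. Replace its components by those of $F^*$, one stage at a time in increasing order. If $\chi$ is a test at $(t,c)$, replace $F^\circ_{t,c}$ first. There are at most $2T$ steps, so one of them changes the value by more than $\zeta=\eta/(2T)$.

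Say this step is at stage $u$. For a history $h$ before $u$, let $\psi_h$ map a table to the conditional value of $\chi$, given that this table is drawn at stage $u$ after $h$ and that all later tables come from $F$. If $\chi$ is a test, $h$ is a history within its window. The function $\psi_h$ takes values in $[0,1]$ and does not depend on $F^*$.

The change at this step is a combination of the differences $p^*\psi_h-p\psi_h$, with nonnegative weights summing to at most one. Here $p$ and $p^*$ are the components of $F$ and $F^*$ used after $h$. So one of these differences exceeds $\zeta$ in absolute value. Update that component by (12), using $\psi_h$ or $1-\psi_h$.

Start with uniform components and repeat. The total divergence starts at no more than $2T\Lambda'/p_0$. By (12), the process stops after at most $16T^3\Lambda'/(p_0\eta^2)$ updates, at a model with the required property.

Given the current $F$ and $R$, an update is specified by $\chi$, a history, a component type and a sign. There are at most $4T(|\mathcal G|+1)(Ke^\Lambda)^T\le e^{C\ell}$ choices. The test $\phi(F,R)$ counts as one choice because $F$ and $R$ determine it. Let $\mathcal F(R)$ consist of all models reachable within the stated number of updates. ∎

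*Step 4: The estimator.* Start with every $R_{t,c}$ uniform. In each round, use fresh patients to estimate $F^*\phi$ for all tests $\phi(F,R)$ with $F\in\mathcal F(R)$.

If some estimate differs from $R\phi$ by more than $2\eta$, update the corresponding $R_{t,c}$ toward that estimate. To do so, use (12) with $\zeta=\eta$, taking for $\psi$ the indicator of the tables that produce the event of $\phi$, or its complement. Otherwise stop, and let $\hat F$ minimize $\mathrm{dist}(\cdot,R)$ over $\mathcal F(R)$. The estimate of $\theta(\chi)$ is $\hat F\chi$. Allow at most $1+2T\Lambda'/(p_0\eta^2)$ rounds, and return any block model if these run out.

Suppose that every estimate of a test is accurate to $\eta$. Then (12) applies to each update, with $p^*$ a table law that reproduces the true window. So the procedure stops within the allowed number of rounds. At that point $|R\phi-F^*\phi|\le3\eta$ for every test examined in the last round.

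Let $F$ be the substitute from Lemma S.2 for the final $R$. Using the test $\phi=\phi(F,R)$,
$$\mathrm{dist}(F,R)=|F\phi-R\phi|\le\eta+3\eta .$$
Hence $\mathrm{dist}(\hat F,F)\le8\eta$. Lemma S.1, Lemma S.2 and (10) now give, for every $\chi\in\mathcal G$,
$$|\hat F\chi-\theta(\chi)|\le37T\alpha^{-2}\eta+\eta+T\lambda^k\le39T\alpha^{-2}\eta\le\varepsilon/2 .$$

*Step 5: The sample size.* Use $n_1=\lceil Cp_0^{-1}\kappa^k\eta^{-2}\{N_*+\log(1/\beta)\}\rceil$ patients per round. By Chernoff's bound, a given stratum contains at least $n_1p_0/2$ of them except with probability $e^{-n_1p_0/8}$. Given this, Bernstein's inequality bounds the probability that one estimate errs by more than $\eta$ by $2\exp\{-n_1p_0\eta^2/(6\kappa^k)\}$.

The tests in each round are fixed before its patients are used. A union bound over strata, tests and rounds therefore gives a failure probability of at most $\beta$. The total number of patients is at most
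$$C\,p_0^{-3}\,T^4\Lambda'^2\kappa^k\eta^{-6}\{\ell+\log(1/\beta)\}.$$
Finally, $\Lambda'^2\kappa^k\le4\Lambda^2\kappa^{3k}\le4\Lambda^2\kappa^6\eta^{-6\vartheta}$. This gives the stated sample size, and Lemma 1 applies. ∎
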